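# Population Neural GTD on One-Hot Inputs: Unlearning without Projection and a Sharp Threshold for Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural gradient temporal difference (GTD) algorithm of Wai, Yang, Wang and Hong minimizes a regularized mean squared Bellman error (MSBE) using two ReLU networks of width $m$, projected onto a ball of radius $B$. For fixed $B$, the width term in their guarantee vanishes as $m\to\infty$. This paper shows that it cannot vanish uniformly in $B$ on finite state spaces. All results concern population updates with small steps, one-hot inputs, bounded rewards and a regularization weight $\upsilon\in(0,1]$.

First, for every $\varepsilon>0$ and all large $m$, we construct an instance with $O(1/\varepsilon)$ states and importance ratios at most $m^\varepsilon$. On it, with high probability, the unprojected algorithm nearly minimizes the objective and then converges to a point whose excess MSBE grows as a power of $m$. Second, the worst-case width needed for exact convergence without projection is polynomial in the number of states if an explicit quantity $\lambda$ is below one, and exponential if it is above one. On-policy, $\lambda=\gamma(1+\sqrt\upsilon)/(1+\upsilon)$, where $\gamma$ is the discount factor.

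## 1 Introduction

Temporal difference (TD) learning can diverge on off-policy data [Baird, 1995]. GTD methods restore stability by learning a second function that estimates the Bellman residual [Sutton et al., 2009]. Wai et al. [2020] represent both functions by wide two-layer ReLU networks, add an $L^2$ penalty on the value estimate, and project both networks onto a ball around the initialization. They prove global convergence up to a dual approximation error and width terms such as $B^3m^{-1/4}$.

One might hope that the ball is only a device of the proof, especially when both networks can represent every function on the state space. We show that it is not. For population updates with small steps and one-hot inputs, we prove the following.

- **Unlearning.** On a fixed number of states, with importance ratios at most $m^\varepsilon$, radius $B=\log m$ can give vanishing excess MSBE while $B=\infty$ gives a limiting excess MSBE of $m^{\Omega(\varepsilon)}$.
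- **A sharp threshold.** An explicit function $\lambda$ of the discount factor, the regularization weight and the bound on importance ratios determines the width needed for exact convergence on $d$ states. Width $O(d^4)$ suffices if $\lambda<1$. If $\lambda>1$, width $e^{\Theta(d)}$ is necessary and sufficient in the worst case.
- **An unbounded target.** The same threshold decides whether the minimizer of the regularized MSBE is uniformly bounded or can be exponentially large. The latter occurs even on-policy, for suitable $\upsilon$, once $\gamma>2(\sqrt2-1)\approx0.828$.

**Related Works.** Guarantees for wide networks in policy evaluation include Cai et al. [2019], Tian et al. [2023] and Cayci et al. [2023]. The last of these also treats neural TD without projection. Patel and Vlatakis-Gkaragkounis [2025] give sufficient conditions for convergence in over-parameterized min-max games. Our upper bound follows the lazy-training argument of Du et al. [2019]. We know of no earlier width lower bound for the convergence of neural GTD.

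Among negative results, Tsitsiklis and Van Roy [1997] make TD diverge with a specially designed nonlinear model. Kolter [2011], Manek and Kolter [2022] and Amortila et al. [2023] study poor off-policy solutions for restricted function classes, the second paper with regularization. Our function class is unrestricted. Holzmüller and Steinwart [2022] show that wide ReLU networks can fail in regression because their kinks move too little.

Our failures come from the loss of active neurons, a familiar phenomenon [Lu et al., 2020; Sokar et al., 2023]. That activations on orthogonal inputs cannot be regained is used by Boursier et al. [2022]. Our layered instances, with growing values on shrinking sets, resemble the staircase laminates of Faraco [2003].

## 2 Markov Decision Process

Consider $d$ states. Let $P$ and $r$ be the transition matrix and expected reward of the target policy. Let $\mu>0$ be the stationary distribution of an ergodic behavior policy. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. With $T=I-\gamma P$, the regularized MSBE is

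$$J(f)=\tfrac12\|Tf-r\|_\mu^2+\tfrac\upsilon2\|f\|_\mu^2 .$$

Let $f^\star$ minimize $J$ over $\mathbb R^d$, and set $J^\star=J(f^\star)$ and $g^\star=Tf^\star-r$.

**A1.** *We have $\gamma\in(0,1)$, $\upsilon\in(0,1]$ and $|r_s|\le1$. All importance ratios are at most $\bar\rho$, where $\bar\rho\ge1$.*

Under A1, the *flow* $Q(s,s')=\mu_sP(s,s')$ satisfies

$$\textstyle\sum_{s'}Q(s,s')=\mu_s,\qquad \sum_{s'}Q(s',s)\le\bar\rho\mu_s. \tag{1}$$

Conversely, every irreducible aperiodic flow satisfying (1) is realized with ratios at most $\bar\rho$. For $\bar\rho=1$ it is an on-policy chain. For $\bar\rho>1$, the behavior policy takes the target action with probability $1/\bar\rho$, and otherwise takes an action that resets the state to the law $(\bar\rho\mu-\mu P)/(\bar\rho-1)$.

The adjoint of $P$ in $L^2(\mu)$ is $(P^*g)_s=\sum_{s'}Q(s',s)g_{s'}/\mu_s$. By (1) and Jensen's inequality, $\|P^*\|_\infty\le\bar\rho$ and $\|P\|_\mu\le\sqrt{\bar\rho}$.

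### 2.1 Neural GTD with One-Hot Inputs

State $s$ is encoded by the $s$-th basis vector of $\mathbb R^d$. The primal and dual networks are then

$$f_s=\frac1{\sqrt m}\sum_{j=1}^mb_j\,\mathrm{ReLU}(\theta_{j,s}),\qquad g_s=\frac1{\sqrt m}\sum_{j=1}^mb_j\,\mathrm{ReLU}(w_{j,s}).$$

If both signs occur among the $b_j$, each network can represent all of $\mathbb R^d$. We use the initialization of Wai et al.

**A2.** *The $b_j$ are uniform signs and $\theta^0_{j,s}\sim\mathcal N(0,1/d)$, all independent. The dual starts at $w^0=\theta^0$.*

**Population Neural GTD.** Let $\mathcal L=\langle g,Tf-r\rangle_\mu-\frac12\|g\|_\mu^2+\frac\upsilon2\|f\|_\mu^2$. The algorithm [Wai et al., 2020, eq. (19)] is

$$\theta^{k+1}=\mathcal P_B(\theta^k-\beta_k\nabla_\theta\mathcal L),\qquad w^{k+1}=\mathcal P_B(w^k+\beta_k\nabla_w\mathcal L). \tag{2}$$

Here $\mathrm{ReLU}'(x)=\mathbb 1\{x>0\}$, and $\mathcal P_B$ projects onto the ball of radius $B\in(0,\infty]$ around $\theta^0$.

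**A3.** *The steps satisfy $0<\beta_k\le\upsilon/(36\bar\rho)$, and $t_k:=\sum_{l<k}\beta_l\to\infty$.*

As in their Algorithm 1, the output index $I_n\in\{0,\dots,n\}$ has $\mathbb P(I_n=k)\propto\beta_k$.

## 3 Limits of Global Convergence

### 3.1 Unlearning without Projection

**Theorem 3.1.** *Fix $\gamma\in(0,1)$, $\upsilon\in(0,1]$ and an integer $L\ge1$. For all large $m$ there is an instance with $L+3$ states that satisfies A1 with $\bar\rho=2m^{4/(2L+1)}$. On it, under A2 and A3, the following hold with probability $1-o(1)$ as $m\to\infty$.*

*(a) If $B=\log m$, then $\limsup_{n\to\infty}\mathbb E_{I_n}[J(f^{I_n})-J^\star]=o(1)$.*

*(b) If $B=\infty$, then for a constant $c=c(\gamma,\upsilon,L)>0$,*

$$\inf_kJ(f^k)-J^\star=o(1),\qquad\text{but}\qquad\lim_{k\to\infty}J(f^k)-J^\star\ge c\,m^{1/(4L+2)}.$$

**Discussion of Theorem 3.1.** The instance depends on $m$ but not on the initialization. Since $L$ is arbitrary, the limiting excess MSBE admits no radius-free bound of the form $\mathrm{poly}(d,\bar\rho)\,m^{-a}$ with $a>0$. The theorems of Wai et al. are not contradicted: their width terms grow with $B$, and several of them assume a regularity condition (H2) that excludes finite state spaces.

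### 3.2 Width Needed for Exact Convergence

Put $\alpha=\gamma/(1+\upsilon)$. Let $\lambda$ be the Perron eigenvalue of $M=\alpha\begin{pmatrix}1&\bar\rho\\ \upsilon&\bar\rho\end{pmatrix}$, that is,

$$\lambda=\frac{\gamma}{2(1+\upsilon)}\Big(1+\bar\rho+\sqrt{(\bar\rho-1)^2+4\upsilon\bar\rho}\Big).$$

Write $z=(f,g)\in\mathbb R^{2d}$ and $z^\star=(f^\star,g^\star)$.

**Theorem 3.2.** *Assume A1–A3.*

*(a) We always have $\|z^\star\|_\infty\le(3\bar\rho/\upsilon)^d$. If $\lambda<1$, then $\|z^\star\|_\infty\le\|(I-M)^{-1}\|_\infty$.*

*(b) Let $\delta\in(0,1)$ and $R=|z^\star|+\sqrt{2/\delta}$. Suppose $m\ge Cd^3R^2$, where $C$ is an absolute constant, and $48\sqrt d\,R\le B\le\infty$. With probability at least $1-\delta$, $z^k\to z^\star$ and, for all $n$,*

$$\mathbb E_{I_n}[J(f^{I_n})-J^\star]\le\frac{15\bar\rho R^2}{\upsilon\,t_{n+1}}.$$

**Theorem 3.3.** *Fix $\gamma,\upsilon,\bar\rho$ as in A1 with $\lambda>1$, and fix $\lambda_0\in(1,\lambda)$. There is $c>0$ such that, for every large $d$, some $d$-state instance satisfying A1 has the following properties.*

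*(a) $\|f^\star\|_\infty\ge\lambda_0^{d/4}$.*

*(b) Assume A2, A3, $B=\infty$ and $m\le\lambda_0^{d/2}$. With probability at least $1-e^{-d}$, the limit $f^\infty=\lim_kf^k$ satisfies $|f^\infty_s-f^\star_s|\ge c(1+|f_s^\star|)$ at some state $s$.*

**Corollary 3.1.** *Fix $\gamma,\upsilon,\bar\rho$, and assume A1–A3 and $B=\infty$. Let $m^\star(d)$ be the least width at which $f^k\to f^\star$ with probability at least $1/2$ on every $d$-state instance. Then*

$$m^\star(d)=O(d^4)\ \text{ if }\lambda<1,\qquad m^\star(d)=e^{\Theta(d)}\ \text{ if }\lambda>1.$$

**Discussion of Theorems 3.2 and 3.3.** On-policy, $\lambda=\gamma(1+\sqrt\upsilon)/(1+\upsilon)$, whose maximum over $\upsilon$ is $\gamma(1+\sqrt2)/2$. For example, $\gamma=0.9$ and $\upsilon=0.1$ lie in the exponential regime. Off-policy, $\lambda\to\gamma\bar\rho$ as $\upsilon\to0$, so arbitrarily weak regularization lies in that regime when $\gamma\bar\rho>1$.

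The errors in Theorem 3.3 may sit on very rare states and cost little MSBE. Theorem 3.1 gives a large MSBE, at the price of slowly growing importance ratios.

## 4 Outline of the Proofs

This section gives the common tools, for $B=\infty$. Complete proofs are in the appendices.

**Channels and Their Gains.** A *channel* $i$ is one of the $2d$ coordinates of $z$, and $\mu_i$ is the mass of its state. Define

$$\mathcal H(f,g)=(\upsilon f+T^*g,\ g-Tf),\qquad\Phi_i(z)=-\mu_i\big(\mathcal Hz+(0,r)\big)_i .$$

We call $\Phi_i$ the *force* on channel $i$. With $W=(\theta,w)$, an unprojected step is $W\leftarrow W+\beta_k\sum_i\Phi_i\nabla_Wz_i$. The skew terms of $\mathcal H$ cancel, so

$$\langle e,\mathcal He\rangle_\mu\ge\upsilon\|e\|_\mu^2,\qquad\|\mathcal H\|_\mu\le3\sqrt{\bar\rho}. \tag{3}$$

The *drive* of a channel is $X_i^k=\sum_{l<k}\beta_l\Phi_i(z^l)$. A neuron is *active* in a channel if its weight there is positive, and it is *positive* or *negative* according to $b_j$. Let $\nu_i^k$ be the fraction of active neurons. A channel is *dead* if $\nu_i^k=0$.

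**Lemma 4.1.** *Fix a channel with initial weights $u_j$, and drop its index.*

*(i) Neuron $j$ is active at step $k$ if and only if $u_j+b_jX^l/\sqrt m>0$ for all $l\le k$.*

*(ii) $z^{k+1}=z^k+\beta_k\kappa^k\Phi^k$ for a gain $\kappa^k\in[\nu^{k+1},\nu^k]$.*

*(iii) $z^k-z^0\le\max_{l\le k}X^l$, and $|z^k-z^0-\nu^kX^k|\le(\nu^0-\nu^k)\max_{l\le k}|X^l|$. In particular, $|z^k-z^0|\le\max_{l\le k}|X^l|$.*

So a large drive in one direction permanently removes a channel's ability to take values of the opposite sign.

**Stability of a Block.** For a set $\mathcal I$ of channels, let $z^{\mathcal I}$ be the vector supported on $\mathcal I$ whose forces vanish on $\mathcal I$. It exists and is unique by (3), and it equals $z^\star$ when $\mathcal I$ contains every channel. Set

$$e^k=(z^k-z^{\mathcal I})\mathbb 1_{\mathcal I},\qquad\xi^k=\big(\mathcal H(z^k\mathbb 1_{\mathcal I^c})\big)\mathbb 1_{\mathcal I},\qquad\mu_{\mathcal I}=\min_{i\in\mathcal I}\mu_i,\qquad\Gamma_k=\prod_{i\in\mathcal I}\frac{\nu_i^0}{\nu_i^k}.$$

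**Lemma 4.2.** *Assume A1 and A3. Suppose $\nu_i^k\ge\underline\nu>0$ on $\mathcal I$, and $\|\xi^l\|_\mu^2\le\mu_{\mathcal I}\Xi^2$ for $l<k$. Then*

$$|e^k|^2\le\frac{\Gamma_k}{\underline\nu}\Big(|e^0|^2\exp(-\upsilon\mu_{\mathcal I}\underline\nu\,t_k)+\frac{3\Xi^2}{\upsilon^2}\Big). \tag{4}$$

*Moreover, every run converges to $z^{\mathcal A}$, where $\mathcal A$ is the set of channels that never die.*

**Lemma 4.3.** *Assume A1–A3. Let $R>0$, $\Sigma=48R$ and $m\ge256d^3\Sigma^2$. The following holds with probability at least $1-2d\exp(-m/(800d^2))$. If $|e^0|\le R$, $\Xi\le\upsilon R$, and $\|\xi^k\|_\mu^2\le\mu_{\mathcal I}\Xi^2$ for $k<k_1$, then for all $k\le k_1$ and $i\in\mathcal I$,*

$$|X_i^k|\le\Sigma,\qquad\nu_i^k\ge1/3,\qquad\Gamma_k\le2.$$

**The Threshold.** The equation $\Phi(z^\star)=0$ can be rewritten as

$$f^\star=\alpha(Pf^\star+P^*g^\star)+\frac r{1+\upsilon},\qquad g^\star=\alpha(P^*g^\star-\upsilon Pf^\star)-\frac{\upsilon r}{1+\upsilon}. \tag{5}$$

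Taking absolute values produces the matrix $M$. For Theorem 3.3 we arrange layers of increasingly rare states so that no cancellation occurs. At the last state, the dual first moves in the direction opposite to its optimal value.

**Unlearning.** For Theorem 3.1, a short chain amplifies the dual signal until it removes all negative dual neurons at a state $\mathsf p$. The primal value at a successor of $\mathsf p$ then grows. This makes the Bellman residual at $\mathsf p$ large and negative, and the dual can no longer report it.

## 5 Conclusions

For population neural GTD on one-hot inputs, projection can make the difference between vanishing and unbounded excess MSBE. Without projection, the sign of $\lambda-1$ separates polynomial from exponential width. We have not treated the case $\lambda=1$, sampled updates, or the radius at which unlearning begins.

## A Proofs of the Lemmas in Section 4

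### A.1 Proof of Lemma 4.1

An active weight moves by $b_j\beta_k\Phi^k/\sqrt m$, and an inactive weight never moves again. This gives (i).

In one step, a neuron that stays active changes the output by $\beta_k\Phi^k/m$. One that becomes inactive changes it by a fraction of that amount. This gives (ii).

Up to step $k$, each surviving neuron has changed the output by $X^k/m$, and each lost neuron by $-b_ju_j/\sqrt m$. A lost neuron satisfies $0<\sqrt m\,u_j\le\max_{l\le k}(-b_jX^l)$. Summing over neurons gives (iii). ∎

### A.2 Proof of Lemma 4.2

On $\mathcal I$ we have $\Phi_i=-\mu_i(\mathcal He+\xi)_i$. Expand the square in Lemma 4.1(ii), and use (3), $\kappa_i^l\mu_i\le1$ and A3:

$$\begin{aligned}\sum_{i\in\mathcal I}\frac{(e_i^{l+1})^2-(e_i^l)^2}{\kappa_i^l}&\le-2\beta_l\upsilon\|e^l\|_\mu^2+2\beta_l\|e^l\|_\mu\|\xi^l\|_\mu+\beta_l^2\big(18\bar\rho\|e^l\|_\mu^2+2\|\xi^l\|_\mu^2\big)\\&\le-\beta_l\upsilon\|e^l\|_\mu^2+\frac{3\beta_l}\upsilon\|\xi^l\|_\mu^2 .\end{aligned}\tag{6}$$

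Let $U_l=\Gamma_l^{-1}\sum_{\mathcal I}(e_i^l)^2/\nu_i^l$. Changing the denominators from $\nu^l$ to $\kappa^l$ costs at most a factor $\prod_i\nu_i^l/\kappa_i^l$. Changing them from $\kappa^l$ to $\nu^{l+1}$ costs at most $\prod_i\kappa_i^l/\nu_i^{l+1}$. These factors multiply to $\Gamma_{l+1}/\Gamma_l$.

Since $\|e\|_\mu^2\ge\mu_{\mathcal I}\underline\nu\sum_ie_i^2/\kappa_i^l$, we obtain

$$U_{l+1}\le(1-\beta_l\upsilon\mu_{\mathcal I}\underline\nu)U_l+3\beta_l\mu_{\mathcal I}\Xi^2/\upsilon .$$

Iterating gives (4). For the last claim, there are only finitely many deactivations. Restart the estimate after the last one, with $\mathcal I=\mathcal A$ and $\xi=0$. ∎

### A.3 Proof of Lemma 4.3

An initial weight lies in $(0,\Sigma/\sqrt m]$ with probability at most $\Sigma\sqrt{d/(2\pi m)}\le1/(40d)$. By Hoeffding's inequality, with the stated probability, every state has $\nu^0\ge2/5$ and at most a fraction $1/(20d)$ of its weights in that interval.

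Suppose $|X_i^l|\le\Sigma$ for all $l\le k$ and $i\in\mathcal I$. By Lemma 4.1(i), $\nu_i^0-\nu_i^k\le1/(20d)$. Hence $\nu_i^k\ge7/20$ and $\Gamma_k\le(1+1/(7d))^{2d}\le2$. Now (4) gives $|e^k|\le5R$, so $|z_i^k-z_i^0|\le\Sigma/8$. By Lemma 4.1(iii),

$$|X_i^k|\le\tfrac{20}7\big(\Sigma/8+\Sigma/20\big)=\Sigma/2 .$$

If $k<k_1$, then $|\beta_k\Phi_i^k|\le\beta_k(15\sqrt{\bar\rho}+1)R\le R$. So $|X_i^{k+1}|\le\Sigma$, which completes the induction. ∎

## B Proof of Theorem 3.1

Asymptotic notation refers to $m\to\infty$ and is uniform in $k$. The symbol $\tilde O$ hides powers of $\log m$. Since $\mathbb E|z^0|^2=1$, we may assume $|z^0|\le\sqrt{\log m}$. We may also assume that all initial weights are at most $\log m$ in magnitude.

### B.1 The Instance

Put $K=m^{1/(2L+1)}$ and $\eta=K^{-1/(2L+2)}$, so that $\sqrt m=K^{L+1/2}$. The states are $0,\dots,L,\mathsf p,\mathsf q$, with masses

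$$\mu_\ell=\eta^\ell K^{-2\ell}\ \ (1\le\ell\le L),\qquad\mu_{\mathsf p}=\eta K^{-5}\mu_L,\qquad\mu_{\mathsf q}=\eta K^{-8}\mu_L .$$

State $0$ has the remaining mass, which is $1-o(1)$. Set

$$Q(\ell-1,\ell)=K\mu_\ell,\qquad Q(L,\mathsf p)=K\mu_{\mathsf p},\qquad Q(L,\mathsf q)=K^4\mu_{\mathsf q},\qquad Q(\mathsf p,\mathsf q)=K^2\mu_{\mathsf q}=\mu_{\mathsf p}/K,$$

and send the rest of each row to state $0$. This flow is irreducible and aperiodic, and satisfies (1) with $\bar\rho=2K^4$. The reward is $-1$ at state $0$ and zero elsewhere. Define

$$z_\circ=(f_\circ,g_\circ)=\frac{(-(1-\gamma),\ \upsilon)}{(1-\gamma)^2+\upsilon}.$$

### B.2 Part (a) and the First Claim of Part (b)

**The objective.** For any $g$, completing squares gives

$$J^\star\ge-\langle g,r\rangle_\mu-\tfrac12\|g\|_\mu^2-\tfrac1{2\upsilon}\|T^*g\|_\mu^2 .$$

Take $g=g_\circ\mathbb 1_{\{0\}}$. Since $\mu_1K^2=\eta\to0$, this gives $J^\star\ge g_\circ/2-o(1)$.

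Within radius $\log m$, all outputs are $\tilde O(1)$. Every entry of $Q$ other than $Q(0,0)$ is $O(1/K)$. Hence $J(f)=\frac12((1-\gamma)f_0+1)^2+\frac\upsilon2f_0^2+o(1)$. This quadratic has minimum $g_\circ/2$ at $f_\circ$, so

$$J(f)-J^\star\le(f_0-f_\circ)^2+o(1). \tag{7}$$

**The iterates.** Let $z_0=(f_0,g_0)$. For the same reason, the force at state $0$ is

$$-\begin{pmatrix}\upsilon&1-\gamma\\\gamma-1&1\end{pmatrix}(z_0-z_\circ)+\tilde O(1/K),$$

and all other forces are $\tilde O(1/K)$.

Define $W^\circ$ from $W^0$ as follows. In each of the two channels $i$ of state $0$, add $b_j(z_{\circ,i}-z_i^0)/(\nu_i^0\sqrt m)$ to every initially active weight. With high probability, $|W^\circ-W^0|=O(\sqrt{\log m})$, and only $O(m^{2/3})$ initial weights have magnitude below $m^{-1/3}$.

For $W$ within radius $\log m$, at most $\tilde O(m^{2/3})$ activations then differ from the initial ones. On those coordinates, the initial weight is at most the displacement in magnitude. By homogeneity and Cauchy–Schwarz, both channels of state $0$ satisfy

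$$\langle\nabla z_i(W),W-W^\circ\rangle=z_i-z_{\circ,i}+\tilde O(m^{-1/6}).$$

Since $\beta_k\le K^{-4}$, it follows that

$$|W^{k+1}-W^\circ|^2\le|W^k-W^\circ|^2-2\upsilon\beta_k|z_0^k-z_\circ|^2+\beta_k\tilde O(K^{-1}+m^{-1/6}). \tag{8}$$

This holds both before and after projection. Summing (8) and using (7) proves (a).

Up to time $t_k=\log^2m+1$, (8) keeps the iterates within $O(\sqrt{\log m})$ of $W^0$. The projected and unprojected runs therefore coincide until then. Summing (8) over that period proves the first claim of (b).

### B.3 A Rare State under a Large Input

From here on, $B=\infty$. Let $(x,y)$ solve

$$x'=1+\upsilon-y-\upsilon x,\qquad y'=x-y,\qquad x(0)=y(0)=0. \tag{9}$$

Put $a=(1+\upsilon)/2$ and $\omega=\sqrt{2a-a^2}\in[a,1]$. Then

$$x=1-e^{-a\tau}\big(\cos\omega\tau-\tfrac a\omega\sin\omega\tau\big),\qquad y=1-e^{-a\tau}\big(\cos\omega\tau+\tfrac a\omega\sin\omega\tau\big).$$

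On $(0,\pi/\omega)$ we have $y'>0$, so $y>0$ and $x=y+y'>0$. Afterwards both are within $\sqrt2e^{-\pi/2}<1$ of $1$. Thus $x$ and $y$ are positive for all $\tau>0$ and tend to $1$.

**Lemma B.1.** *Let $s\in\{\mathsf p,\mathsf q\}$, $\varsigma=K^{L+1/4}$ and $A=\Omega(K^{L+1})$. The following holds with probability $1-o(1)$. Suppose both drives at $s$ are at most $\varsigma$ in magnitude up to step $k_0$. Suppose also that, for $k_0\le k<k_1\le\infty$,*

$$|\gamma(Pf^k)_s|\le\varsigma,\qquad\gamma(P^*g^k)_s=(1+o(1))(1+\upsilon)A .$$

*Put $\tau_k=\mu_s(t_k-t_{k_0})/4$. Then for $k_0\le k\le k_1$,*

$$(f_s^k,g_s^k)=A\,(x(\tau_k),y(\tau_k))+o(A),\qquad f_s^k\ge-2\varsigma .$$

*Once $\tau_k\ge1$, neither channel at $s$ has an active negative neuron.*

*Proof.* At step $k_0$, both outputs are at most $2\varsigma$ in magnitude. Gains are at most one, so there is a constant $\tau_\circ\in(0,1)$ such that $|f_s|,|g_s|\le A/4$ while $\tau_k\le\tau_\circ$. In this period the primal force is at least $\mu_sA/2$, so $f_s$ increases.

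Each dual step is a convex combination of $g_s$ and $f_s-\gamma(Pf)_s$. Hence $-3\varsigma\le g_s\le f_s+4\varsigma$ in this period, and the dual force is at least $-5\varsigma\mu_s$. Both drives therefore stay above $-21\varsigma=-o(\sqrt m)$. By Lemma 4.1(i) and the law of large numbers, each channel keeps $(1/4+o(1))m$ active positive neurons.

Fix $\tau\in(0,\tau_\circ/2)$. Within this period, the lower bound on the gains gives $f_s=\Omega(\tau A)$ from time $\tau/2$ on. It then gives $g_s=\Omega(\tau^2A)$ by time $\tau$. Since $A\gg\sqrt m\log m$, Lemma 4.1(i) and (iii) show that all negative neurons are inactive by time $\tau$.

From time $\tau$ to $\tau_\circ$, both gains are thus $1/4+o(1)$. They remain so afterwards as long as both outputs exceed $\sqrt m\log m$. Indeed, losing a positive neuron requires a negative drive, which puts the output below that level.

While the gains are $1/4+o(1)$, the pair $(f_s,g_s)/A$ follows a perturbed Euler scheme for (9) with steps $h_k=\mu_s\beta_k/4=o(1)$. The linear part of (9) has symmetric part at most $-\upsilon I$. So the deviation $\Delta_k$ from $(x(\tau_k),y(\tau_k))$ obeys

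$$|\Delta_{k+1}|\le(1-\upsilon h_k/2)|\Delta_k|+o(h_k).$$

Up to time $\tau$ the deviation is $O(\tau)+o(1)$, so it stays of that size.

On $[\tau_\circ/2,\infty)$, $x$ and $y$ are bounded away from zero, and one step changes the outputs by $o(A)$. For small $\tau$, induction on $k$ therefore shows that the outputs remain $\Omega(A)$, so the gains persist. Since $\tau$ is arbitrary, the lemma follows. ∎

### B.4 The Second Claim of Part (b)

**The chain's equilibrium.** Let $\mathcal I$ be the channels of states $0,\dots,L$. In the equations for $z^{\mathcal I}$, divide the unknowns and the equations at state $\ell$ by $K^\ell$.

For $\ell\ge1$, $(P^*g)_\ell=Kg_{\ell-1}$ becomes the rescaled $g_{\ell-1}$. The coefficients of $(Pf)_\ell$ become $O(\eta)$ and $O(K^{-\ell})$. At state $0$, both $P$ and $P^*$ tend to a self-loop. The limiting system is block triangular and invertible, and its solution has dual coordinates $\alpha^\ell g_\circ$. Hence

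$$|z^{\mathcal I}|=O(K^L),\qquad g_L^{\mathcal I}=(1+o(1))\alpha^Lg_\circ K^L .$$

**A stopping time.** Let $k_1$ be the first step at which one of the bounds

$$|f_{\mathsf p}|,|g_{\mathsf p}|\le K^{L+1}\log m,\qquad|f_{\mathsf q}|,|g_{\mathsf q}|\le K^{L+4}\log m \tag{10}$$

fails. We show that $k_1=\infty$.

Before $k_1$, $\xi$ has two nonzero entries. One is $\tilde O(\eta K^L)$, at state $L$. The other is $\tilde O(\mu_{\mathsf q}K^{L+4})$, at state $0$. So we may take $\Xi=\tilde O(\eta K^L)=o(K^L)$. Since $m=K^{2L+1}$, Lemma 4.3 applies with $R=O(K^L)$, and (4) gives

$$|e^k|\le O(K^L)\exp(-\upsilon\mu_Lt_k/6)+o(K^L),\qquad k\le k_1 .$$

Let $k_0$ be the first step with $t_k\ge(\log m)/\mu_L$. Up to $\min(k_0,k_1)$, the drives are $\tilde O(K^{L+3}\mu_{\mathsf p}/\mu_L)$ at $\mathsf p$ and $\tilde O(K^{L+4}\mu_{\mathsf q}/\mu_L)$ at $\mathsf q$. Both are $o(K^L)$, so $k_1>k_0$. From $k_0$ to $k_1$, we have $g_L=(1+o(1))\alpha^Lg_\circ K^L$ and $f_0=O(K^L)$.

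**State $\mathsf q$.** Here $(Pf)_{\mathsf q}=f_0$ and $(P^*g)_{\mathsf q}=K^4g_L+K^2g_{\mathsf p}$. By (10), Lemma B.1 applies up to $k_1$ with $A_{\mathsf q}=\alpha^{L+1}g_\circ K^{L+4}$. So the outputs at $\mathsf q$ are $O(K^{L+4})$, and $f_{\mathsf q}\ge-2\varsigma$.

**State $\mathsf p$.** Here $(P^*g)_{\mathsf p}=Kg_L$ and $(Pf)_{\mathsf p}=K^{-1}f_{\mathsf q}+(1-K^{-1})f_0$. While $t_k-t_{k_0}\le5/\mu_{\mathsf p}$, the drive at $\mathsf q$ is $\tilde O(K^{L+4}\mu_{\mathsf q}/\mu_{\mathsf p})=\tilde O(K^{L+1})$, so $(Pf)_{\mathsf p}=\tilde O(K^L)$. Lemma B.1 therefore applies in this period with $A=\alpha^{L+1}g_\circ K^{L+1}$. By the end of the period, the negative neurons at $\mathsf p$ are gone, so $f_{\mathsf p},g_{\mathsf p}\ge0$ from then on.

Afterwards, the next $f_{\mathsf p}$ is at most a convex combination of $f_{\mathsf p}$ and $\gamma Kg_L/\upsilon$. The next $g_{\mathsf p}$ is a convex combination of $g_{\mathsf p}$ and $f_{\mathsf p}-\gamma(Pf)_{\mathsf p}\le f_{\mathsf p}+O(K^L)$. So both outputs stay $O(K^{L+1})$.

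**The limit.** These bounds hold through step $k_1$ and are stronger than (10). Hence $k_1=\infty$. The run converges by Lemma 4.2, and $f_{\mathsf q}^\infty=(1+o(1))A_{\mathsf q}$ by Lemma B.1. The limiting residual at $\mathsf p$ is therefore $-(1+o(1))\gamma A_{\mathsf q}/K$, and

$$J(f^\infty)=\Omega(\mu_{\mathsf p}K^{2L+6})=\Omega(\eta^{L+1}K)=\Omega\big(m^{1/(4L+2)}\big).$$

Since $J^\star\le J(0)\le1/2$, the proof is complete. ∎

## C Proof of Theorem 3.2

**Part (a).** By (5), $v=(\|f^\star\|_\infty,\|g^\star\|_\infty)^\top$ satisfies $v\le Mv+(1,1)^\top$ entrywise. If $\lambda<1$, iterating gives $v\le(I-M)^{-1}(1,1)^\top$.

For the general bound, order the states so that $N_s=\max(|f_s^\star|,|g_s^\star|)$ is nondecreasing, and put $N_0=0$. Let $U=\{s+1,\dots,d\}$. On the channels of $U$, the equation $\Phi(z^\star)=0$ bounds each entry of $\mathcal H(z^\star\mathbb 1_U)$ by $1+\bar\rho N_s$. By (3),

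$$\upsilon N_{s+1}\sqrt{\mu(U)}\le\upsilon\|z^\star\mathbb 1_U\|_\mu\le\sqrt{2\mu(U)}\,(1+\bar\rho N_s).$$

Induction gives $N_s\le(3\bar\rho/\upsilon)^s$.

**Part (b).** By Markov's inequality, $|z^0-z^\star|\le R$ with probability at least $1-\delta/2$. Apply Lemma 4.3 to all channels with $\Xi=0$. For $C=256\cdot48^2$, its failure probability is below $\delta/2$.

Each weight moves by at most $48R/\sqrt m$, so the projection is never used. By (4), $z^k\to z^\star$. With $U_l$ as in Appendix A.2, (6) gives $U_{l+1}\le U_l-\beta_l\upsilon\|e^l\|_\mu^2/2$. Since $U_0\le3R^2$, we get $\sum_l\beta_l\|e^l\|_\mu^2\le6R^2/\upsilon$. The rate follows from

$$J(f)-J^\star\le\tfrac12(\|T\|_\mu^2+\upsilon)\|f-f^\star\|_\mu^2\le\tfrac52\bar\rho\|f-f^\star\|_\mu^2 .\qquad∎$$

## D Proof of Theorem 3.3

Let $(\phi,\psi)$ be a positive Perron vector of $M$, and put $\chi=\bar\rho\psi/\phi$. Then $\chi=\bar\rho(\upsilon+\chi)/(1+\chi)$. Since $\lambda>1$ excludes $\upsilon=\bar\rho=1$, we have $\chi>\upsilon$.

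Also, $\chi=1$ only if $\bar\rho(1+\upsilon)=2$, and then $\bar\rho>1$. In that case decrease $\bar\rho$ slightly, keeping $\lambda>\lambda_0$. So we may assume $\chi\ne1$.

### D.1 The Instance

Let $L=\lfloor(d-5)/4\rfloor$. Each layer $\ell=0,\dots,L$ has four states $\mathsf F_\ell^\pm,\mathsf G_\ell^\pm$. Layer $L+1$ has the single state $\mathsf t=\mathsf F_{L+1}^+$. Add up to three states to layer $0$ to make the total $d$.

States in layers $1\le\ell\le L$ have mass $\eta^\ell$, and $\mathsf t$ has mass $\eta'\le\eta^{L+1}$. Layer $0$ shares the remaining mass equally. We choose $\eta$ small first, and then $\eta'$.

For $\ell\ge1$, define

$$\mathrm{out}(\mathsf F_\ell^\pm)=\mathsf F_{\ell-1}^\pm,\qquad\mathrm{out}(\mathsf G_\ell^\pm)=\mathsf F_{\ell-1}^\mp,\qquad\mathrm{in}(\mathsf F_\ell^\pm)=\mathrm{in}(\mathsf G_\ell^\pm)=\mathsf G_{\ell-1}^\pm .$$

Start with a partial flow $Q_0$. In layer $0$, set $Q_0(s,s)=(1-\sqrt\eta)\mu_s$. For every other state, set

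$$Q_0(s,\mathrm{out}(s))=(1-\sqrt\eta)\mu_s,\qquad Q_0(\mathrm{in}(s),s)=(1-\sqrt\eta)\bar\rho\mu_s .$$

Let $p_s$ and $q_s$ be the slack in the row and column conditions of (1). Flows between $s$ and the next layer total $O(\eta\mu_s)$. So for small $\eta$ we have $0<p_s\le\sqrt\eta\mu_s$ and $q_s>0$. Outside layer $0$, also $q_s\le\sqrt\eta\bar\rho\mu_s$.

Since $\sum q_s\ge\sum p_s$, the matrix $Q=Q_0+pq^\top/\sum_sq_s$ is positive and satisfies (1). The completion adds $O(\sqrt\eta\mu_s)$ to row $s$ and to column $s$. Therefore, as $\eta\to0$, uniformly in $\eta'$,

$$(Pf)_s\to f_{\mathrm{out}(s)},\qquad(P^*g)_s\to\bar\rho\,g_{\mathrm{in}(s)}$$

outside layer $0$. On layer $0$, both operators tend to the identity.

Rewards vanish outside layer $0$. In layer $0$ the limiting solution is $(1-\gamma,-\upsilon)\,r_s/((1-\gamma)^2+\upsilon)$. After scaling $(\phi,\psi)$ down, we can choose rewards in $[-1,1]$ that give $f=\pm\phi$ at $\mathsf F_0^\pm$ and $g=\pm\psi$ at $\mathsf G_0^\pm$. The extra states get reward $1$.

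### D.2 The Possible Limits

For every set $\mathcal A$ of channels, the equations for $z^{\mathcal A}$, divided by the masses, converge to a block triangular system. Its diagonal blocks are principal submatrices of $\begin{pmatrix}\upsilon&h\\-h&1\end{pmatrix}$ with $h\in\{1-\gamma,1\}$, so they are invertible. Hence $z^{\mathcal A}\to\bar z^{\mathcal A}$ as $\eta\to0$.

Write $\bar z$ for the limit of $z^\star$. By (5) and induction, for $\ell\ge1$,

$$\bar z(\mathsf F_\ell^\pm)=\pm\lambda^{\ell-1}\big(\lambda\phi,\ \alpha\phi(\chi-\upsilon)\big),\qquad\bar z(\mathsf G_\ell^\pm)=\pm\lambda^{\ell-1}\big(\alpha\phi(\chi-1),\ \lambda\psi\big).$$

This proves (a) for large $d$ and small $\eta$. It also shows that $g^\star_{\mathsf t}>0$, and that every coordinate of $\bar z$ in layer $\ell$ has magnitude $\Theta(\lambda^\ell)$.

Suppose $\mathcal A$ omits a channel. Take a state $s$ with an omitted channel in the lowest possible layer $\ell$. Then $\bar z^{\mathcal A}=\bar z$ on lower layers.

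- If the primal channel at $s$ is omitted, then $\bar f_s^{\mathcal A}=0$.
- Otherwise $\bar g_s^{\mathcal A}=0$, and the primal equation gives $\upsilon(\bar f_s^{\mathcal A}-\bar f_s)=h\bar g_s$.

In both cases $|\bar f_s^{\mathcal A}-\bar f_s|=\Omega(\lambda^\ell)$. There are finitely many sets $\mathcal A$, so for small $\eta$ each proper one satisfies $|f_s^{\mathcal A}-f_s^\star|\ge c(1+|f_s^\star|)$ at some state. By Lemma 4.2, it remains to show that some channel dies.

### D.3 Some Channel Dies

Let $\Lambda^2=4+\log\lambda$. All initial weights are at most $\Lambda$ in magnitude, except with probability at most $2md\,e^{-\Lambda^2d/2}\le e^{-d}$. Put $A=\gamma\lambda^L\phi$ and $C_1=2+2\chi$. For large $d$, the condition $m\le\lambda_0^{d/2}$ implies

$$\Lambda\sqrt m\le A/(40C_1). \tag{11}$$

Suppose no channel ever dies. Let $k_1$ be the first step at which a drive at $\mathsf t$ exceeds $A/16$ in magnitude. Before $k_1$, Lemma 4.1(iii) and (11) give $|f_{\mathsf t}|,|g_{\mathsf t}|\le A/8$.

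Apply Lemma 4.2 to the set $\mathcal I$ of all channels outside $\mathsf t$, with $\underline\nu=1/m$, $\Gamma_k\le m^{2d}$ and $\Xi=O(\eta')$. For $k\le k_1$,

$$|e^k|^2\le C_2\big(\exp(-t_k/C_2)+\eta'^2\big).$$

The constant $C_2$ may depend on $d$ and $\eta$. It can be chosen independently of $\eta'$, the steps, the width $m\le\lambda_0^{d/2}$ and the initialization within our event.

Now let $\eta'\to0$. While $t_k\le\eta'^{-1/2}$, the forces at $\mathsf t$ are $O(\eta')$, so its drives are $o(1)$. From then until $k_1$, $|e^k|=o(1)$. If $\eta$ was chosen small enough, it follows that

$$\gamma(Pf)_{\mathsf t}\in[3A/4,\,5A/4],\qquad\gamma|(P^*g)_{\mathsf t}|\le2\chi A .$$

In this second period, the dual force at $\mathsf t$ is at most $-\eta'A/2$, and both forces have magnitude at most $C_1\eta'A$. So $k_1$ is finite, and the period lasts at least $(1-o(1))/(16C_1\eta')$.

At step $k_1$, the dual drive is therefore at most $-A/(32C_1)+o(1)$. By (11), this is below $-\Lambda\sqrt m$ for small $\eta'$. Lemma 4.1(i) shows that no positive dual neuron remains active at $\mathsf t$, so $g_{\mathsf t}^\infty\le0$.

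But if no channel dies, Lemma 4.2 gives $g_{\mathsf t}^\infty=g_{\mathsf t}^\star>0$. This contradiction proves (b). ∎

Corollary 3.1 follows from Theorem 3.3(b) and from Theorem 3.2 with $\delta=1/2$, using $|z^\star|^2\le2d\|z^\star\|_\infty^2$.
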